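# THE BREGMAN–LIPSCHITZ CONDITION FOR ALL LIPSCHITZ MONOTONE OPERATORS CHARACTERIZES 2-UNIFORM CONVEXITY UP TO RENORMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman extragradient methods in Banach spaces are analyzed under a Bregman–Lipschitz condition. We prove that every Lipschitz monotone operator on a real Banach space satisfies this condition, for a Bregman function that may depend on the operator, if and only if the space has an equivalent 2-uniformly convex norm. In every other space we construct one Lipschitz, continuously differentiable, monotone operator with the following property. For each Bregman function and each $\lambda>0$, some planar constraint set and right-hand side give a variational inequality whose unique solution repels the extragradient iterates whenever the step sizes are at least $\lambda$. In every infinite-dimensional space, including Hilbert space, the same failure occurs for a monotone operator with any prescribed concave modulus of continuity weaker than Lipschitz. We apply these results to equilibrium problems and hybrid methods.

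**Keywords.** Bregman–Lipschitz condition; Equilibrium problems; Extragradient methods; Martingales; 2-uniformly convex spaces.

## 1. Introduction

Let $E$ be a real Banach space and $C\subset E$ a nonempty closed convex set. The equilibrium problem for $G:C\times C\to\mathbb R$ asks for $p\in C$ with $G(p,y)\ge0$ for all $y\in C$. Given $A:E\to E^*$ and $b\in E^*$, the choice $G(x,y)=\langle Ax-b,y-x\rangle$ yields the variational inequality

$$\text{find } p\in C \text{ such that } \langle Ap-b,y-p\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

In 1976, Korpelevich [15] solved (1.1) for Lipschitz monotone operators in Euclidean space by the extragradient method. Its step size depends only on $A$, and not on $C$ or $b$. In 2004, Nemirovski [19] gave a version based on the Bregman distance $D_f$ of a strongly convex function $f$. In Banach spaces, methods of this type have usually required a 2-uniformly convex norm; see, e.g., [9, 17]. This excludes $L_p$ for $p>2$.

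In 2018, Eskandani, Raeisi and Rassias [8] replaced the squared norms in Mastroeni's Lipschitz-type condition [18] by Bregman distances:

$$G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y). \tag{1.2}$$

Under this Bregman–Lipschitz condition they obtained convergence in reflexive spaces. In 2022, Jantakarn and Kaewcharoen [12] proposed a hybrid method in the same framework, with self-adaptive steps $\lambda_n$. For one bifunction and no fixed point constraint, it reads

$$\begin{cases}
y_n=\arg\min\{\lambda_nG(x_n,y)+D_f(y,x_n):y\in C\},\\
z_n=\arg\min\{\lambda_nG(y_n,y)+D_f(y,x_n):y\in C\},\\
\nabla f(t_n)=\alpha_n\nabla f(x_n)+(1-\alpha_n)\nabla f(z_n),\\
C_n=\{v\in C:D_f(v,t_n)\le D_f(v,x_n)\},\\
Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\
x_{n+1}=\arg\min\{D_f(v,x_0):v\in C_n\cap Q_n\}.
\end{cases}\tag{1.3}$$

However, the application to Lipschitz operators in [12, Corollary 4.2] again assumes 2-uniform convexity. Can a better choice of $f$ remove this assumption?

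If one $f$ and one pair $c_1,c_2$ must serve all 1-Lipschitz monotone operators, the answer is easily seen to be no. Rank-one operators force $f$ to be strongly convex, and the renorming theorem of [3] applies. The substantial question is the one in which $f$ may be designed for the given operator.

This freedom is known to be powerful. Sherman [21] used a regularizer built from the operator to overcome the lack of good strongly convex functions in $\ell_\infty$ geometry. Cohen, Sidford and Tian [4] and Jambulapati and Tian [11] related his idea to (1.2), which they call relative Lipschitzness. Moreover, on $L_p$ with $2<p<\infty$, every bounded linear operator satisfies (1.2) for a suitable $f$ (Example 5.1).

In this paper we answer the question for all Banach spaces, and for all concave moduli of continuity $\omega$ in infinite dimensions. Theorem 3.6 shows that, for infinite-dimensional $E$, the following are equivalent:

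- $\omega$ is a Lipschitz modulus and $E$ has an equivalent 2-uniformly convex norm;
- every monotone operator with modulus $\omega$ satisfies (1.2) for some $f$;
- for every such operator, some $f$ and some constant step size make the Bregman extragradient method converge for all compact convex $C$ and all $b$.

When the first condition fails, a single operator defeats every $f$ and every positive lower bound on the step sizes. This holds for the plain method (Theorem 3.5) and for the hybrid method (1.3) (Theorem 4.1). The set $C$ and the vector $b$ depend on $f$ and on that lower bound. We make no claim against methods whose steps may become arbitrarily small, such as the line search method of [10].

The main tool is Lemma 3.3. It shows that, after a martingale is refined and slightly perturbed, the skew part of the derivative of a monotone operator can be prescribed along it, at almost no cost in the Lipschitz constant. Accumulating a large rotation over nested scales with little strain is familiar from elasticity and from counterexamples to Korn's inequality [5, 13]. The passage from martingale inequalities to convex functions is due to Pisier [20], and was used for mirror descent in [22]. The comparison of areas with Jensen gaps over triangles follows Sherman [21].

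## 2. Preliminaries

Euclidean norms are denoted by $|\cdot|$, and $\mathbb D$ is the closed unit disc of $\mathbb R^2$. Put
$$R(u_1,u_2)=(-u_2,u_1),\qquad \nu_s=(\cos(2\pi s/3),\sin(2\pi s/3)),\quad s=0,1,2.$$
The triangle $\triangle$ with vertices $\nu_0,\nu_1,\nu_2$ has inscribed disc $\frac12\mathbb D$.

**Definition 2.1.** A real function $f$ on an open convex set $U\subset E$ is *admissible* if it is convex, continuous and Gâteaux differentiable. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
Unless $U$ is mentioned, $U=E$.

**Definition 2.2.** An operator $A:E\to E^*$ is *Bregman–Lipschitz* for $f$ if there are $c_1,c_2>0$ with
$$\langle Ax-Ay,z-y\rangle\le c_1D_f(y,x)+c_2D_f(z,y),\quad\forall x,y,z\in U. \tag{2.1}$$

This is (1.2) for the bifunction of (1.1). Our negative results also exclude the weaker condition
$$\langle Ax-Ay,z-y\rangle\le c\max\{D_f(v,w):v,w\in\{x,y,z\}\},\quad\forall x,y,z\in U. \tag{2.2}$$
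Condition (2.2) covers the relaxed condition of [11], and the reversed order of arguments in the step size rule of [12].

**Definition 2.3.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0<\omega(1)$. We write $\mathcal M_\omega(E)$ for the set of monotone operators $A:E\to E^*$ such that
$$\|Ax-Ay\|\le\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1.$$

Note that $\omega(s)\ge\omega(1)s$. If $\omega'(0)=\lim_{s\downarrow0}\omega(s)/s$ is finite, then all members of $\mathcal M_\omega(E)$ are Lipschitz.

A norm is *2-uniformly convex* if there is $c>0$ such that $\|x\pm d\|\le1$ implies $\|x\|\le1-c\|d\|^2$. By [2], this is equivalent to
$$\|x+d\|^2+\|x-d\|^2\ge2\|x\|^2+c'\|d\|^2,\quad\forall x,d, \tag{2.3}$$
for some $c'>0$. It is also equivalent to the reverse inequality for the dual norm, with some constant $c''$.

**Lemma 2.4.** *If $E$ has an equivalent 2-uniformly convex norm, then it has one that is also uniformly smooth. The square $f$ of such a norm satisfies $D_f(y,x)\ge\kappa\|y-x\|^2$ for some $\kappa>0$.*

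*Proof.* We use the averaging argument of [14]. Assume that the norm of $E$ is 2-uniformly convex. Then $E^*$ is superreflexive, so it has an equivalent uniformly convex norm $N$; see [6]. Define norms on $E^*$ by
$$N_n(u)^2=\inf_v\{N(v)^2+n\|u-v\|^2\}.$$
They converge to $N$ uniformly on bounded sets, and
$$N_n(u+v)^2+N_n(u-v)^2\le2N_n(u)^2+nc''\|v\|^2.$$
Hence $(\sum_n2^{-n}N_n^2)^{1/2}$ is uniformly convex and satisfies the reverse of (2.3). Its predual norm is as required. Finally,
$$D_f(x+2d,x)\ge f(x+2d)+f(x)-2f(x+d),$$
and (2.3) gives the last assertion. □

**Lemma 2.5.** *Let $E_0$ be an infinite-dimensional Banach space and $H$ a finite-dimensional Euclidean space. There is a linear map $T_0:E_0\to H$ with $\|T_0\|\le1$ such that every $\tau\in H$ has a preimage of norm at most $3|\tau|$.*

*Proof.* Dvoretzky's theorem [7] gives a linear map $j:H\to E_0^*$ with $|\tau|/2\le\|j\tau\|\le|\tau|$. Take $T_0=j^*|_{E_0}$. By separation, the image of the unit ball contains the open ball of radius $1/2$. □

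By Alexandrov's theorem, the gradient of a convex $C^1$ function $g$ on a planar open set is differentiable almost everywhere. Moreover, the distributional Laplacian of $g$ is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}\nabla^2g$; see [1].

**Lemma 2.6.** *Let $g$ be convex and $C^1$ near $\triangle$. If $\operatorname{tr}\nabla^2g\ge c$ almost everywhere on $\triangle$, then $\frac13\sum_sg(\nu_s)-g(0)\ge c/16$.*

*Proof.* The function $g(u)-c|u|^2/4$ is subharmonic inside $\triangle$. So the mean of $g$ over the inscribed circle is at least $g(0)+c/16$. On $\triangle$, the function $g$ is at most its affine interpolant at the vertices. The mean of that interpolant over the circle is $\frac13\sum_sg(\nu_s)$. □

A *martingale* $X$ will be a finite rooted tree with positive transition probabilities and values $X_v\in E$, such that the value at each nonterminal vertex is the mean of the values at its children. Let $\mathbb P(v)$ be the probability of passing through $v$, and $X_{\rm end}$ the terminal value. For any function $f$,
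$$\mathbb Ef(X_{\rm end})-f(X_{\rm root})=\sum_{v\ \rm nonterminal}\mathbb P(v)\big(\mathbb E[f(X_{\rm child})\mid v]-f(X_v)\big). \tag{2.4}$$

A vertex $v$ is *triangular* if it has three equally likely children. Their values are then $X_v+\iota_v\nu_s$ for a unique linear map $\iota_v:\mathbb R^2\to E$. We call $X_v+\iota_v(\triangle)$ the triangle of $v$.

A bounded linear map $W:E\to E^*$ is *skew* if $\langle Wx,x\rangle=0$ for all $x$. In that case $\iota_v^*W\iota_v$ is a multiple of $R$.

**Definition 2.7.** A *skew martingale* is a martingale in which every nonterminal vertex $v$ is triangular and carries a skew operator $W_v$ of finite rank, with $\iota_v^*W_v\iota_v=a_vR$ and $a_v\ge0$. Its *area* is $\sum_v\mathbb P(v)a_v$.

Finally, an operator $E\to E^*$ is *cylindrical* if it has the form $L^*\circ\beta\circ L$, where $L$ is a bounded linear map into a finite-dimensional Euclidean space, and $\beta$ is a smooth self-map of that space with bounded first and second derivatives. Cylindrical operators are weak-to-norm continuous, and their finite sums are cylindrical.

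## 3. Main Results

We study the following method for (1.1), where $f$ is admissible on $U$ and $C\subset U$ is compact and convex.

**Algorithm 3.1.** Choose $x_0\in C$ and step sizes $\lambda_n>0$. Compute
$$\begin{cases}
y_n\in\arg\min\{\lambda_n\langle Ax_n-b,y\rangle+D_f(y,x_n):y\in C\},\\
z_n\in\arg\min\{\lambda_n\langle Ay_n-b,y\rangle+D_f(y,x_n):y\in C\},\\
x_{n+1}=z_n.
\end{cases}$$

We first show that the absence of a 2-uniformly convex norm produces large areas.

**Lemma 3.2.** *Suppose that $E$ has no equivalent 2-uniformly convex norm. Then the closed unit ball contains skew martingales with all $\|W_v\|\le1$ and arbitrarily large area.*

*Proof.* Suppose that all these areas are at most $K$. For $\|x\|\le1$, let $-g(x)$ be the supremum of the areas of those with root value $x$. The one-vertex tree has area zero, so $-K\le g\le0$. Attaching three nearly optimal martingales to a new root gives
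$$\tfrac13\sum_sg(x+\iota\nu_s)\ge g(x)+a \tag{3.1}$$
whenever the triangle lies in the unit ball and $\iota^*W\iota=aR$, where $a\ge0$ and $W$ is skew, of finite rank, and of norm at most one.

The vertices $x,x+d,x-d$ with $W=0$ show that $g$ is midpoint convex. Being bounded, it is convex and continuous in the open ball.

Fix $e\in E$ and $\ell\in E^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and put $Y=\ker\ell$. Given $d\in Y$ and $t\ge0$, choose a norm-one functional $\psi$ with $\psi(d)=\|d\|$. Take
$$W=\tfrac12\big(\ell(\cdot)\psi-\psi(\cdot)\ell\big),\qquad \iota(u_1,u_2)=u_1te+\tfrac{2}{\sqrt3}u_2d.$$
Then $a=t\|d\|/\sqrt3$. With $x=y+te/2$, inequality (3.1) yields
$$g(y+d)+g(y-d)\ge3g(y+\tfrac t2e)-g(y+\tfrac{3t}2e)+t\|d\|. \tag{3.2}$$

For $\|x\|\le3/4$, put $\bar g(x)=\int g(x+se)\varrho(s)\,ds$, where $\varrho$ is a smooth probability density supported in $[-1/8,1/8]$. This function is convex and bounded, and it satisfies (3.2). Its second derivative in the direction $e$ is bounded by some $\Gamma\ge1$.

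Let $y\pm d\in Y$ have norms at most $1/2$, and take $t=\|d\|/(4\Gamma)$. Taylor's formula gives
$$\bar g(y+d)+\bar g(y-d)\ge2\bar g(y)-2\Gamma t^2+t\|d\|=2\bar g(y)+\frac{\|d\|^2}{8\Gamma}.$$

On the ball of radius $1/2$ in $Y$, define
$$h(y)=\tfrac12\big(\bar g(y)+\bar g(-y)\big)-\bar g(0)+4\|y\|.$$
This function is even, convex and Lipschitz, with $h(0)=0$ and $h(y)\ge4\|y\|$. Thus $\{h\le1\}$ is the unit ball of an equivalent norm on $Y$.

If $h(y\pm d)\le1$, then $h(y)\le1-\|d\|^2/(16\Gamma)$. By the Lipschitz property, $h((1+c\|d\|^2)y)\le1$ for a fixed small $c>0$. So this norm is 2-uniformly convex. By (2.3), the space $E\cong Y\oplus_2\mathbb R$ also has such a norm, a contradiction. □

The next lemma realizes the operators $W_v$ as the skew part of the derivative of one monotone operator.

**Lemma 3.3.** *Let $E$ be infinite-dimensional, $F\subset E$ a finite-dimensional subspace, and $\varepsilon>0$. Let $Z$ be a skew martingale of area $K>0$ with all $\|W_v\|\le M$. Then there are cylindrical operators $B$ and $S$, a martingale $X$, and a set of marked triangular vertices $v$ of $X$ with weights $a_v>0$, such that:*

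(a) *$B+S$ is monotone, $S$ is linear, $\|S\|\le\varepsilon$, and $B=0$ on $F$;*

(b) *$\|Bx\|\le\varepsilon$ and $\|B'(x)\|\le M+\varepsilon$ for all $x\in E$;*

(c) *for marked $v$, we have $\iota_v^*B'(x)\iota_v=a_vR$ on the triangle of $v$, and $\|\iota_v^*S\iota_v\|\le a_v/10$;*

(d) *all values of $X$ lie within $\varepsilon$ of the convex hull of the values of $Z$, and $\sum_{v\ \rm marked}\mathbb P(v)a_v\ge K/100$.*

*Proof.* Enlarge $F$ so that it contains the values of $Z$. Choose a linear map $P$ of $E$ onto some $\mathbb R^d$ with kernel $\bigcap_v\ker W_v$. Then $W_v=P^*w_vP$ for skew matrices $w_v$. Put $\bar w=\max_v\|w_v\|$.

Choose a closed subspace $E_0\subset\ker P$ of finite codimension with $E_0\cap F=\{0\}$. Let $\pi:E\to E_0$ be a bounded projection that vanishes on $F$.

With these objects fixed, let $J$ be a large integer, and put $\rho_j=10^{-j}$ for $1\le j\le J$.

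*Step 1. Subdivision.* Choose an integer $N\ge1$ with $\|P\iota_v\|/(8N)\le\rho_J$ for all nonterminal vertices $v$ of $Z$.

At each vertex with $a_v>0$, replace the single step by a walk $Z_v+\iota_v\zeta$. Here $\zeta\in\mathbb R^2$ starts at $0$ and has independent increments, uniformly distributed on the three points $\nu_s/(8N)$. We call these the *small steps*. The walk stops after $N^2$ steps, or as soon as $|\zeta|>1/4$. It remains in the interior of $\triangle$.

When the walk stops, jump to a vertex of $\triangle$, using the barycentric coordinates of $\zeta$ as probabilities. The vertex reached has mean zero, so it is uniformly distributed. Then continue as in $Z$. Call the resulting martingale $\tilde Z$.

Give each small step the weight $a_v/(64N^2)$. By Kolmogorov's maximal inequality, a walk stops early with probability at most $16/64=1/4$. So the expected total weight is at least $3K/256$. Along any path, the total weight is at most $\sum_va_v$, which does not depend on $J$.

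*Step 2. Tags and cells.* Put $z=P\tilde Z$. We enlarge this to a martingale
$$\xi=(z,\tau_1,\dots,\tau_J)\in\mathbb R^d\oplus H,\qquad H=H_1\oplus\dots\oplus H_J,$$
where the tags $\tau_j$ start at zero.

To *open a cell of level $j$* means to insert a step that adds $\pm10\rho_je$ to $\tau_j$, with equal probabilities. Every such step in the whole tree uses its own vector $e$ from an orthonormal basis of $H_j$. The tree will be finite, so $H$ is finite-dimensional.

Each of the two resulting vertices is a *cell* $c$. Its centre $\xi_c$ is the value of $\xi$ there, and $z_c$ is the first component of $\xi_c$. Its matrix $w_c$ is the matrix $w_v$ of the walk being performed. A cell remains *current* until the next cell of the same level is opened.

Before each small step, examine $j=1,\dots,J$ in this order. Open a cell of level $j$ if at least one of the following holds:

1. this is the first small step of a walk;
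2. a cell of level $j-1$ has just been opened;
3. $|z-z_c|>\rho_j$ for the current cell $c$ of level $j$.

The *parent* of a cell of level $j\ge2$ is the cell of level $j-1$ that is current when it is opened. By rule 1, both have the same matrix.

We estimate the size of $\tau=(\tau_1,\dots,\tau_J)$. Let $n_0$ be the depth of $Z$, and put $V=\mathbb E|PZ_{\rm end}-PZ_{\rm root}|^2$. The increments of $z$ between successive openings of level $j$ are orthogonal, by optional stopping. So the expected number of openings of level $j$ under rule 3 is at most $V/\rho_j^2$.

Each remaining opening of level $j\ge2$ accompanies one of level $j-1$. At level $1$ there are at most $n_0$ remaining openings on a path. Hence the expected number of openings of level $j$ is at most
$$n_0+V\sum_{i\le j}\rho_i^{-2}\le n_0+2V\rho_j^{-2}.$$
Each of them contributes $100\rho_j^2$ to $|\tau|^2$. Therefore
$$\mathbb E|\tau_{\rm end}|^2\le100(n_0+2V)J. \tag{3.3}$$

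*Step 3. The vector field.* Let $\Pi_j$ be the orthogonal projection onto $\mathbb R^d\oplus H_1\oplus\dots\oplus H_j$. For a cell $c$ of level $j$, put
$$r_c(\xi)=|\Pi_j(\xi-\xi_c)|/\rho_j,\qquad U_c=\{r_c\le4\}.$$
These sets have three properties.

First, the sets of distinct cells $c,c'$ of the same level $j$ are disjoint. We may assume that $c'$ is not an ancestor of $c$ in the tree. The basis vector used to open $c'$ has coefficient $\pm10\rho_j$ in $\xi_{c'}$. Its coefficient in $\xi_c$ is zero or has the opposite sign. Thus $|\Pi_j(\xi_c-\xi_{c'})|\ge10\rho_j$.

Second, if $c$ has level $j$ and parent $c'$, then $U_c\subset\{r_{c'}\le2\}$. Indeed, the tags of levels at most $j-1$ do not change between the two openings, and rule 3 gives $r_{c'}(\xi_c)\le1$. It remains to note that $4\rho_j<\rho_{j-1}$.

Third, the triangle of each small step of $\xi$ lies in $\{r_c\le2\}$, where $c$ is the current cell of level $J$. Indeed, by rule 2 no tag has changed since $c$ was opened. Also $|z-z_c|\le\rho_J$, and the step has length at most $\rho_J$.

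Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,3]$, $\chi=0$ on $[4,\infty)$, and $|\chi'|\le2$. For an arbitrary point $\xi=(z,\tau)$ of $\mathbb R^d\oplus H$, define
$$\beta(\xi)=\frac1J\sum_c\chi(r_c(\xi))\,w_c(z-z_c)\in\mathbb R^d.$$

By the first two properties, the cells with $\xi\in U_c$ form one chain of successive parents, or there are none. All cells of the chain have the same matrix $w$. All their cutoffs, except possibly the deepest one, equal $1$ near $\xi$. Consequently $|\beta|\le\bar w/J$, and
$$\beta'(\xi)\dot\xi=\theta w\dot z+\mathcal E\dot\xi,\qquad 0\le\theta\le1,\quad\|\mathcal E\|\le8\bar w/J, \tag{3.4}$$
where $\theta,w,\mathcal E$ depend on $\xi$.

By the third property, $\theta=1$ and $\mathcal E=0$ on the triangle of each small step, and $w$ is the matrix of its walk. Also $\beta(z,0)=0$, because every centre of level $1$ has $|\tau_1|\ge10\rho_1$.

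*Step 4. The operators.* Take $T_0:E_0\to H$ from Lemma 2.5 and put $T=T_0\pi$. Thus $\|T\|\le\|\pi\|$ and $T=0$ on $F$. With $\gamma=8\bar wJ^{-1/4}$, define
$$Lx=(Px,J^{3/4}Tx),\qquad Bx=P^*\beta(Lx),\qquad S=\gamma(P^*P+T^*T).$$
These operators $B$ and $S$ are cylindrical, and $B=0$ on $F$. By (3.4),
$$B'(x)=\theta P^*wP+P^*\mathcal EL,\qquad |\mathcal ELu|\le\gamma\big(|Pu|^2+|Tu|^2\big)^{1/2}.$$
The term $\theta P^*wP$ is skew and has norm at most $M$. It follows that $\langle(B'(x)+S)u,u\rangle\ge0$ for all $x,u$. So $B+S$ is monotone. The remaining bounds in (a) and (b) hold for large $J$.

*Step 5. The martingale.* Stop the tree as soon as $|\tau|>J^{2/3}$. By (3.3) and the maximal inequality, this happens with probability $O(J^{-1/3})$. Mark the small steps that remain. By Step 1, their expected total weight is at least $K/100$ for large $J$.

At every leaf we have $|\tau|\le J^{2/3}+1$. Choose there a vector $Y\in E_0$ with
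$$TY=J^{-3/4}\tau,\qquad\|Y\|\le6J^{-1/12}.$$
Extend $Y$ to the other vertices by conditional expectation, and put $X=\tilde Z+Y$. Then $X$ is a martingale with $LX=\xi$, and (d) holds for large $J$.

Let $v'$ be a marked vertex in a walk that replaces the vertex $v$ of $Z$. Since $LX=\xi$, we have $L\iota_{v'}=(P\iota_v/(8N),0)$. On the triangle of $v'$, therefore,
$$\iota_{v'}^*B'(x)\iota_{v'}=\frac{a_v}{64N^2}R,\qquad \|\iota_{v'}^*S\iota_{v'}\|\le\frac{\gamma\|P\iota_v\|^2}{64N^2}.$$
Since $Z$ has finitely many vertices and $\gamma\to0$, property (c) holds for large $J$. □

We now combine a sequence of these operators into one.

**Lemma 3.4.** *Let $E$ be infinite-dimensional, $\omega$ a modulus, and $\Sigma\subset E$ a nonempty countable set. Assume one of the following:*

(H1) *$E$ has no equivalent 2-uniformly convex norm;*

(H2) *$\omega'(0)=\infty$.*

*Then there is $A\in\mathcal M_\omega(E)$, weak-to-norm continuous on bounded sets, with the following property. Let $f$ be admissible on an open convex set $U$ that meets $\Sigma$, and let $\eta>0$. There are $p\in U$, $a>0$, and an injective linear map $\iota:\mathbb R^2\to E$ with $p+\iota(\mathbb D)\subset U$, such that*
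$$\Psi(u)=\iota^*\big(A(p+\iota u)-Ap\big),\qquad g(u)=D_f(p+\iota u,p)$$
*satisfy*
$$|\Psi(u)-aRu|\le0.3\,a|u|,\qquad|\nabla g(u)|\le\eta a|u|,\qquad\forall u\in\mathbb D. \tag{3.5}$$
*Under (H1), $A$ can be chosen Lipschitz, with a uniformly continuous Fréchet derivative.*

*Proof.* Let $(c_n)_{n\ge1}$ be a sequence in $\Sigma$ that takes each value infinitely often. We construct monotone cylindrical operators $A_n=B_n+S_n$ and martingales $X^n$ by induction.

At stage $n$, the operator $A_{<n}=\sum_{i<n}A_i$ is cylindrical. So there is a continuous nonnegative quadratic form $q_n$ with
$$|\langle A_{<n}'(x)u,u'\rangle|\le\sqrt{q_n(u)q_n(u')},\quad\forall x,u,u'. \tag{3.6}$$
Write $\|q_n\|$ for its supremum on the unit ball.

Choose a skew martingale $Z$ in the ball of radius $1/(2n)$ about $c_n$, with area at least $100(n+80\|q_n\|)$. Under (H1), Lemma 3.2 and scaling allow this with $M=2^{-n-1}\omega(1)$. Otherwise, take one nondegenerate triangle and a sufficiently large skew operator of rank two.

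Apply Lemma 3.3, with $F$ the span of the values of all earlier martingales. We obtain $B_n,S_n,X^n$. We choose $\varepsilon\le1/(2n)$ so small that
$$\|\iota_v^*S_n\iota_v\|\le2^{-n}a_v/10\quad\text{for all earlier marked vertices }v, \tag{3.7}$$
and
$$\|A_nx-A_ny\|\le2^{-n}\omega(s)\quad\text{whenever }s=\|x-y\|\le1. \tag{3.8}$$
To see that (3.8) is possible, note that its left side is at most $\min\{(M+\varepsilon)s,2\varepsilon\}+\varepsilon s$. Under (H1), it suffices that $2\varepsilon\le M$. Under (H2), choose $s_0\in(0,1]$ with $(M+2)s\le2^{-n}\omega(s)$ on $[0,s_0]$, and require $3\varepsilon\le2^{-n}\omega(s_0)$.

Since $A_n0=0$, the series $A=\sum_nA_n$ converges uniformly on bounded sets. Its sum belongs to $\mathcal M_\omega(E)$ and is weak-to-norm continuous on bounded sets. Under (H1), the series of derivatives converges uniformly, which gives the last assertion of the lemma.

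For a marked vertex $v$ of $X^n$, put $\sigma_v=q_n(\iota_v(1,0))+q_n(\iota_v(0,1))$. Call $v$ *good* if $\sigma_v\le a_v/10$. The mean of $q_n$ over the three increments at $v$ is $\sigma_v/2$. By orthogonality of martingale increments,
$$\sum_{v\ \rm marked}\mathbb P(v)\sigma_v\le2\,\mathbb Eq_n(X^n_{\rm end}-X^n_{\rm root})\le8\|q_n\|.$$
Hence the marked vertices that are not good have total weight at most $80\|q_n\|$, and
$$\sum_{v\ \rm good}\mathbb P(v)a_v\ge n. \tag{3.9}$$

On the triangle of a good vertex $v$ of $X^n$, all $B_i$ with $i>n$ vanish. So the map $\Psi_v(u)=\iota_v^*A(X^n_v+\iota_vu)$ is smooth on $\triangle$. By (3.6), Lemma 3.3(c) and (3.7),
$$\|\Psi_v'(u)-a_vR\|\le\sigma_v+a_v/10+a_v/10\le0.3\,a_v. \tag{3.10}$$

Now fix $f$ and $\eta$. Choose $c\in U\cap\Sigma$ and a ball about $c$ in $U$ on which $|f|\le m$. Take $n>64m/\eta$ with $c_n=c$, so large that $X^n$ lies in this ball. Put $g_v(u)=f(X^n_v+\iota_vu)$.

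Suppose that $\operatorname{tr}\nabla^2g_v\ge\eta a_v/2$ almost everywhere on $\triangle$, for every good $v$. All terms in (2.4) are nonnegative. So Lemma 2.6 and (3.9) give $2m\ge\eta n/32$, which is false.

Thus, for some good $v$, there is an interior point $u_0$ of $\triangle$ at which $\nabla g_v$ is differentiable and $\|\nabla^2g_v(u_0)\|<\eta a_v/2$. Put
$$p=X^n_v+\iota_vu_0,\qquad\iota=r\iota_v,\qquad a=r^2a_v.$$
For small $r>0$, differentiability gives the second inequality in (3.5), and (3.10) gives the first. The first inequality also shows that $\iota$ is injective. □

In the setting of Lemma 3.4, we identify $C=p+\iota(\mathbb D)$ with $\mathbb D$, so that $p$ corresponds to $0$. Then $D_f=D_g$ on $C$, and (3.5) implies
$$D_f(u,u')\le\langle\nabla g(u)-\nabla g(u'),u-u'\rangle\le\eta a(|u|+|u'|)^2,\quad\forall u,u'\in\mathbb D. \tag{3.11}$$

**Theorem 3.5.** *Let $E$ be infinite-dimensional, and assume (H1) or (H2). Let $A$ be the operator of Lemma 3.4, and let $f$ be admissible on an open convex set that meets $\Sigma$.*

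(a) *Condition (2.2) fails for every $c$. In particular, $A$ is not Bregman–Lipschitz for $f$.*

(b) *For every $\lambda>0$, there are a filled planar ellipse $C$ and $b\in E^*$ such that the centre $p$ of $C$ is the only solution of (1.1), and the following holds. For all $x_0\in C\setminus\{p\}$ and all step sizes $\lambda_n\ge\lambda$, the iterates $x_n,y_n$ of Algorithm 3.1 lie on the relative boundary of $C$ for all large $n$.*

*This covers every admissible function on $E$. If $E$ is separable and $\Sigma$ is dense, it covers every admissible function on any nonempty open convex set.*

*Proof.* (a) Apply Lemma 3.4 with any $\eta>0$. In the coordinates of $C$, take $x=(1,0)$, $y=0$ and $z=(0,1)$. By (3.5),
$$\langle Ax-Ay,z-y\rangle=\langle\Psi(1,0),(0,1)\rangle\ge0.7a. \tag{3.12}$$
By (3.11), the right side of (2.2) is at most $4c\eta a$. Since $\eta$ is arbitrary, (2.2) fails.

(b) Apply Lemma 3.4 with $\eta\le\lambda/5$, and put $C=p+\iota(\mathbb D)$ and $b=Ap$. The centre solves (1.1). At any solution $u$, the vector $\Psi(u)$ is a multiple of $u$. But $\langle\Psi(u),Ru\rangle\ge0.7a|u|^2$, so $u=0$.

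If $|y_n|<1$, the optimality condition is $\lambda_n\Psi(x_n)=\nabla g(x_n)-\nabla g(y_n)$. Hence
$$0.7|x_n|\le0.2(|x_n|+|y_n|).$$
In all cases, therefore,
$$|y_n|\ge\min\{1,2.5|x_n|\}\ge|x_n|. \tag{3.13}$$
If $|z_n|<1$, then
$$\lambda_n\Psi(y_n)=\nabla g(x_n)-\nabla g(z_n), \tag{3.14}$$
which gives $0.7|y_n|\le0.2(|x_n|+|z_n|)$. Together with (3.13), this yields
$$|x_{n+1}|\ge\min\{1,2.5|x_n|\}.$$
Thus $|x_n|=|y_n|=1$ for all large $n$. □

**Theorem 3.6.** *Let $E$ be an infinite-dimensional real Banach space and $\omega$ a modulus. The following are equivalent.*

(i) *$\omega'(0)<\infty$ and $E$ has an equivalent 2-uniformly convex norm.*

(ii) *Every $A\in\mathcal M_\omega(E)$ is Bregman–Lipschitz for some admissible $f$.*

(iii) *Every $A\in\mathcal M_\omega(E)$ satisfies (2.2) for some admissible $f$ and some $c$.*

(iv) *For every $A\in\mathcal M_\omega(E)$, there are an admissible $f$ and $\lambda>0$ such that Algorithm 3.1 with $\lambda_n=\lambda$ converges to a solution of (1.1), for all nonempty compact convex $C$, all $b\in E^*$ and all $x_0\in C$.*

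*When these hold, one $f$ serves all $A$, namely the square of a uniformly smooth, 2-uniformly convex equivalent norm.*

*Proof.* Clearly (ii) implies (iii). By Theorem 3.5, each of (iii) and (iv) implies (i).

Assume (i), and take $f$ and $\kappa$ from Lemma 2.4. If $A$ has Lipschitz constant $\Lambda$ for that norm, then
$$\langle Ax-Ay,z-y\rangle\le\tfrac\Lambda2\big(\|x-y\|^2+\|z-y\|^2\big).$$
So (2.1) holds with $c_1=c_2=c$ for any positive $c\ge\Lambda/(2\kappa)$. This proves (ii).

For (iv) we use the standard argument [8, 19]. Let $0<\lambda<1/c$. Since $C$ is compact and $A$ is continuous, (1.1) has a solution $p$. Test the optimality condition for $y_n$ at $z_n$, and that for $z_n$ at $p$. Adding the two inequalities gives
$$\begin{aligned}D_f(p,z_n)\le{}&D_f(p,x_n)-D_f(y_n,x_n)-D_f(z_n,y_n)\\&+\lambda\langle Ax_n-Ay_n,z_n-y_n\rangle-\lambda\langle Ay_n-b,y_n-p\rangle.\end{aligned}$$
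The last pairing is nonnegative by monotonicity. By (2.1),
$$D_f(p,x_{n+1})\le D_f(p,x_n)-(1-\lambda c)\big(D_f(y_n,x_n)+D_f(z_n,y_n)\big).$$
Hence $y_n-x_n\to0$. Passing to the limit in the optimality condition for $y_n$ shows that any cluster point $\bar p$ of $(x_n)$ solves (1.1). Then $D_f(\bar p,x_n)$ is nonincreasing and tends to zero along a subsequence. Therefore $x_n\to\bar p$. □

## 4. Application to Hybrid Methods and Equilibrium Problems

The projection steps in (1.3) do not repair the failure in Theorem 3.5.

**Theorem 4.1.** *Let $E$ be infinite-dimensional, assume (H1) or (H2), and let $A$ be the operator of Lemma 3.4. Let $f$ be admissible and strictly convex on $E$, and let $\lambda>0$ and $0\le\alpha<1$. There are a filled planar ellipse $C$ and $b\in E^*$ such that the equilibrium problem for $G(x,y)=\langle Ax-b,y-x\rangle$ has a unique solution $p$, and the following holds. If $x_0\in C\setminus\{p\}$ is sufficiently close to $p$, then no sequence satisfying (1.3) with all $\lambda_n\ge\lambda$ and $\alpha_n\in[0,\alpha]$ converges to $p$.*

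*Proof.* Take $C$ and $b$ as in the proof of Theorem 3.5(b), with $\eta=(1-\alpha)\lambda/20$. By strict convexity, $m=\min_{|u|=1}|\nabla g(u)|$ is positive. Put $\delta=\min\{1/2,m/(\lambda a)\}$. We claim that
$$0<|x_n|<\delta\quad\Longrightarrow\quad|x_{n+1}|>|x_n|. \tag{4.1}$$

Suppose that $0<|x_n|<\delta$ and $|x_{n+1}|\le|x_n|$. Put $\zeta=\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(z_n)$. For every $u\in\mathbb D$, the inclusion $x_{n+1}\in C_n$ and (3.11) give
$$\begin{aligned}4\eta a|x_n|^2&\ge D_f(x_{n+1},t_n)-D_f(u,t_n)\\&=g(x_{n+1})-g(u)+\langle\zeta,u-x_{n+1}\rangle.\end{aligned}$$
Choose $u$ with $|u|=2|x_n|$ and $\langle\zeta,u\rangle=|\zeta||u|$. Since $g\ge0$ and $g(u)\le4\eta a|x_n|^2$, we obtain $|\zeta|\le8\eta a|x_n|$. Hence
$$|\nabla g(z_n)|\le\frac{9\eta a|x_n|}{1-\alpha}=0.45\lambda a|x_n|<m.$$
So $|z_n|<1$. Now (3.13) and (3.14) give
$$|\nabla g(z_n)|\ge(0.7\lambda-\eta)a|x_n|\ge0.65\lambda a|x_n|.$$
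This contradiction proves (4.1).

Since $x_{n+1}\in Q_n$, the sequence $D_f(x_n,x_0)$ is nondecreasing. If $x_n\to0$, it follows that
$$D_f(x_n,x_0)\le D_f(0,x_0)\le\eta a|x_0|^2,\quad\forall n.$$
By strict convexity and compactness, $D_f(u,u')$ has a positive minimum over $\delta\le|u|\le1$ and $|u'|\le\delta/2$. Thus, for small $x_0\ne0$, all $|x_n|$ are less than $\delta$. By (4.1) they increase, which contradicts $x_n\to0$. □

Consequently, on these problems any step size rule that makes (1.3) converge, self-adaptive or not, must produce a step below $\lambda$. No positive lower bound on the steps can be expressed in terms of $A$, $f$ and $\alpha$ alone.

**Corollary 4.2.** *For a real Banach space $E$, the following are equivalent.*

(i) *$E$ has an equivalent 2-uniformly convex norm.*

(ii) *Every Lipschitz monotone operator $E\to E^*$ is Bregman–Lipschitz for some admissible $f$.*

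(iii) *Every Lipschitz pseudomonotone operator $E\to E^*$ is Bregman–Lipschitz for some admissible $f$.*

(iv) *Every pseudomonotone bifunction $G$ on a closed convex subset of $E$ that satisfies Mastroeni's condition*
$$G(x,z)-G(x,y)-G(y,z)\le c\big(\|y-x\|^2+\|z-y\|^2\big)$$
*also satisfies (1.2) for some admissible $f$ and some $c_1,c_2$.*

*Proof.* Lemma 2.4 shows that (i) implies (iv). Taking $G(x,y)=\langle Ax,y-x\rangle$ shows that (iv) implies (iii), and clearly (iii) implies (ii). If (i) fails, then $E$ is infinite-dimensional, and Theorem 3.6 with $\omega(s)=s$ shows that (ii) fails. □

The bifunction used in the last step is monotone, affine in its second variable, and jointly weakly sequentially continuous. So adding these customary hypotheses does not change the conclusion. In particular, when Lipschitz operators are treated through (1.2), the 2-uniform convexity in [12, Corollary 4.2] is necessary up to renorming.

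Outside this class of spaces, the Bregman–Lipschitz condition is also unstable.

**Corollary 4.3.** *Assume (H1), and let $A$ be the Lipschitz operator of Lemma 3.4. For every operator $A_0:E\to E^*$, there is at most one real $t$ such that $A_0+tA$ is Bregman–Lipschitz for some admissible function on $E$.*

*Proof.* Suppose that $t\ne t'$ both have this property. Both operators then satisfy (2.2), with a common constant $c$, for the sum $f$ of their two functions.

Apply Lemma 3.4 to $f$, and use $x=(1,0)$, $y=0$ and $z=(0,\pm1)$. By (3.11), for each of the two operators the left side of (2.2) has absolute value at most $4c\eta a$. Subtracting and using (3.12), we get $0.7|t-t'|\le8c\eta$. This is false for small $\eta$. □

## 5. Examples

**Example 5.1.** Let $E=L_p[0,1]$ or $\ell_p$, with $2<p<\infty$. Iterating (2.3) shows that an equivalent 2-uniformly convex norm would give
$$\mathbb E\Big\|\sum_{i=1}^n\pm e_i\Big\|^2\ge cn$$
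for all unit vectors $e_i$ and independent random signs. For disjointly supported unit vectors, the left side equals $n^{2/p}$. So (H1) holds, and Theorems 3.5 and 4.1 apply with a Lipschitz operator. The same is true of every space containing an isomorphic copy of $\ell_p$, such as the Schatten class $S_p$.

In $L_p$ and $\ell_p$, no linear operator could serve as the counterexample. By Kwapień's theorem [16], every bounded operator from a space of type 2 to a space of cotype 2 factors through a Hilbert space. So each bounded linear $A:E\to E^*$ satisfies $\langle Au,v\rangle=\langle U_1u,U_2v\rangle$ for bounded operators $U_1,U_2$ into a Hilbert space. Then (2.1) holds with $c_1=c_2=1$ for
$$f(x)=\|x\|^2+\tfrac12\|U_1x\|^2+\tfrac12\|U_2x\|^2.$$
By Corollary 4.3, arbitrarily small Lipschitz monotone perturbations of $A$ fail (2.1) for every admissible $f$.

**Example 5.2.** Let $E=\ell_2$ and $\omega(s)=s(1+\log(1/s))$. Then (H2) holds. Theorem 3.5 gives a monotone operator on Hilbert space that is locally Hölder continuous of every order less than one, but is not Bregman–Lipschitz for any admissible function on any nonempty open convex set.

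## References

[1] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[2] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

[3] J. Borwein, A.J. Guirao, P. Hájek, J. Vanderwerff, Uniformly convex functions on Banach spaces, Proc. Amer. Math. Soc. 137 (2009) 1081–1091.

[4] M.B. Cohen, A. Sidford, K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, ITCS 2021, arXiv:2011.06572.

[5] S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005) 287–300.

[6] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

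[7] A. Dvoretzky, Some results on convex bodies and Banach spaces, in: Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.

[8] G.Z. Eskandani, M. Raeisi, T.M. Rassias, A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance, J. Fixed Point Theory Appl. 20 (2018) 132.

[9] H. Iiduka, W. Takahashi, Weak convergence of a projection algorithm for variational inequalities in a Banach space, J. Math. Anal. Appl. 339 (2008) 668–679.

[10] A.N. Iusem, M. Nasri, Korpelevich's method for variational inequality problems in Banach spaces, J. Global Optim. 50 (2011) 59–76.

[11] A. Jambulapati, K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627.

[12] K. Jantakarn, A. Kaewcharoen, A Bregman hybrid extragradient method for solving pseudomonotone equilibrium and fixed point problems, J. Nonlinear Funct. Anal. 2022 (2022) 6.

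[13] F. John, Rotation and strain, Comm. Pure Appl. Math. 14 (1961) 391–413.

[14] K. John, V. Zizler, A short proof of a version of Asplund's norm averaging theorem, Proc. Amer. Math. Soc. 73 (1979) 277–278.

[15] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976) 747–756.

[16] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972) 583–595.

[17] F. Ma, A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces, J. Inequal. Appl. 2020 (2020) 26.

[18] G. Mastroeni, On auxiliary principle for equilibrium problems, in: Equilibrium Problems and Variational Models, Kluwer, 2003, 289–298.

[19] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

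[20] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[21] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, STOC 2017, 452–460.

[22] N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, Adv. Neural Inf. Process. Syst. 24 (2011).
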